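# A LEE–YANG THEOREM FOR GENERAL MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

We study the generating function $\mathbb E\prod_j(1+h_j(X_j))$ of a Markov chain for complex functions $h_j$. For an arbitrary chain, its range over $|h_j|\le r$ is the same as for independent variables if and only if dependence inflates the variance of sums by at most $1/r$. Both properties are equivalent to a Bernstein bound with variance proxy $\sigma^2/r$. For every reversible chain with spectral gap $1-\lambda$, the zero-free radius is exactly $(1-\lambda)/(1+\lambda)$. The right spectral gap similarly gives the exact radius of analyticity of the perturbed leading eigenvalue.

*MSC 2020 subject classifications:* Primary 60J05; secondary 60E15, 47A55, 82B20.

*Keywords and phrases:* Markov chain, Lee–Yang zeros, spectral gap, Bernstein's inequality, general state space.

## 1. Introduction.

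Many estimates for sums of random variables come from expanding the logarithm of a generating function. Such an expansion is valid up to the nearest complex zero. For random variables $X_1,\dots,X_n$ and bounded complex functions $h=(h_1,\dots,h_n)$, put

$$M_n(h)=\mathbb E\prod_{j=1}^n\bigl(1+h_j(X_j)\bigr).$$

The choice $1+h_j=e^{tf_j}$ gives the moment generating function of $S_n=\sum_{j=1}^nf_j(X_j)$. Fix $0<r<1$. If the variables are independent and $|h_j|\le r$, then $M_n(h)=\prod_j(1+\mathbb Eh_j(X_j))$, so

$$|M_n(h)|\ge(1-r)^n. \tag{1.1}$$

The Grace–Walsh–Szegő coincidence theorem gives the more precise statement

$$M_n(h)=(1+z)^n\quad\text{for some } z\in\mathbb C \text{ with } |z|\le r. \tag{1.2}$$

Constant functions show that all these values occur, whatever the law of the variables.

Independent variables also have additive variances. For dependent variables, the substitute is an inequality

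$$\operatorname{Var}\Bigl(\sum_{j=1}^nf_j(X_j)\Bigr)\le A\sum_{j=1}^n\operatorname{Var}f_j(X_j)\quad\text{for all bounded real } f_j. \tag{1.3}$$

A stationary Markov chain with $\mathcal L_2$-spectral gap $1-\lambda$ satisfies (1.3) with $A=(1+\lambda)/(1-\lambda)$.

Much is known about the moment generating function of such a chain for real $t$. León and Perron (2004) and Fan et al. (2021) proved Hoeffding inequalities with the factor $(1+\lambda)/(1-\lambda)$; see also Kachaiev (2026). Following Lezaud (1998) and Paulin (2015), Jiang et al. (2018) proved a Bernstein inequality with the same factor. For time-independent functions they replaced $\lambda$ by $\lambda_+\vee0$, where $1-\lambda_+$ is the right spectral gap. Huang and Li (2024) and Zhu (2026) treated time-independent functions under a weaker gap condition, with larger numerical constants.

The argument of Jiang et al. expands the leading eigenvalue of a tilted transition matrix by Kato's perturbation theory. It uses Lezaud's lower bound $(1-\lambda_+)/((3-\lambda_+)\|f\|_\infty)$ for the radius of convergence, which concerns one function of a finite reversible chain. How far is the expansion really valid, and what replaces it when the functions change with time and there is no eigenvalue to expand? We show that, for reversible chains, the two factors of Jiang et al. are exactly the reciprocals of two radii of analyticity.

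Our first theorem assumes nothing beyond the Markov property.

**THEOREM 1.1.** *Let $X_1,\dots,X_n$ be a Markov chain on a general state space, not necessarily stationary, time-homogeneous or reversible. Let $A>1$ and $r=1/A$. The following are equivalent.*

(a) *The variance inequality (1.3) holds.*

(b) *The lower bound (1.1) holds whenever all $|h_j|\le r$.*

(c) *The representation (1.2) holds whenever all $|h_j|\le r$.*

(d) *Whenever the $f_j$ are real, $|f_j|\le c$, $\mathbb Ef_j(X_j)=0$ and $\sigma^2=\sum_j\mathbb Ef_j(X_j)^2/n$, we have, for $0\le t<2/(5Ac)$,*

$$\mathbb Ee^{tS_n}\le\exp\left(\frac{n\sigma^2}{c^2}(e^{tc}-1-tc)+\frac{(A-1)n\sigma^2t^2}{2-5Act}\right). \tag{1.4}$$

*When these hold, the sums in (d) satisfy, for every $\epsilon>0$,*

$$\mathbb P(S_n>n\epsilon)\le\exp\left(-\frac{n\epsilon^2}{A(2\sigma^2+5c\epsilon)}\right). \tag{1.5}$$

One might expect a range of $r$ in which (1.1) fails but $M_n$ still has no zeros. For reversible chains there is no such range.

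**THEOREM 1.2.** *Let $\{X_j\}_{j\ge1}$ be a stationary reversible Markov chain with $\mathcal L_2$-spectral gap $1-\lambda\in[0,1]$, and let $0<r<1$. Then $M_n(h)\ne0$ for all $n$ and all $h$ with $|h_j|\le r$ if and only if*

$$r\le\frac{1-\lambda}{1+\lambda}.$$

*The "if" part does not require reversibility.*

Next consider a time-independent function. Let $P$ be the transition operator. For small complex $h\in\mathcal L_\infty$, the operator $(1+h)P$ has a simple eigenvalue $\beta(h)$ near $1$.

**THEOREM 1.3.** *Let $P$ be reversible with right $\mathcal L_2$-spectral gap $1-\lambda_+>0$, and put*

$$r_+=\frac{1-\lambda_+\vee0}{1+\lambda_+\vee0}.$$

*Then $\log\beta$ extends holomorphically to the ball $\|h\|_\infty<r_+$, and to no larger ball centered at $0$. Throughout this ball, $\beta(h)$ is an isolated simple eigenvalue and $|\beta(h)-1|\le\|h\|_\infty$.*

To return to the variable $t$, define the convex set

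$$K_r=\bigl\{a+\mathrm ib:\ |b|\le\arcsin r,\ \ \cos b\ge\sqrt{1-r^2}\,\cosh a\bigr\}.$$

It contains the disc of radius $\arcsin r$ about $0$.

**COROLLARY 1.4.** *Let $0<r<1$, and let $f$ and $f_j$ be real functions bounded in absolute value by $c$.*

(i) *If a Markov chain satisfies (1.3) with $A=1/r$, then $\mathbb Ee^{tS_n}\neq0$ for $ct\in K_r$. The cumulants of $S_n$ satisfy*

$$|\kappa_k(S_n)|\le\frac{2\,n\,k!\,c^k}{(\arcsin r)^{k-1}},\qquad k\ge1. \tag{1.6}$$

(ii) *In the setting of Theorem 1.3, Kato's series for the leading eigenvalue of $e^{tf}P$ converges for $c|t|<\arcsin r_+$.*

(iii) *Every non-real boundary point of $K_r$ is a limit of zeros of $\mathbb Ee^{t(X_1+\dots+X_n)}$, as $n\to\infty$, for some stationary chain on $\{-1,1\}$ with $(1-\lambda)/(1+\lambda)=r$.*

These results go beyond earlier work in three respects. First, the radii in Theorems 1.2 and 1.3 are exact for each individual chain. Lee and Yang (1952) located the zeros of the Ising chain, and part (iii) is essentially their computation. Part (i) shows that no Markov chain satisfying (1.3) with the same $A$ has a closer zero. In particular, the base $c/\arcsin r$ in (1.6) cannot be reduced. Cumulant bounds of this general shape under uniform mixing conditions appear in Saulis and Statulevičius (1991). Table 1 compares the available radii.

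**TABLE 1.** *Radius of convergence in $t$ for functions bounded by $1$*

| expansion | reference | condition | radius |
|---|---|---|---|
| eigenvalue | Lezaud (1998); Jiang et al. (2018) | finite, reversible | $\frac{1-\lambda_+}{3-\lambda_+}$ |
| eigenvalue | Kontoyiannis and Meyn (2003) | geometrically ergodic | positive |
| eigenvalue | Corollary 1.4(ii) | general state space, reversible | $\arcsin r_+$ |
| $\log\mathbb Ee^{tS_n}$ | classical | independent | $\arcsin 1$ |
| $\log\mathbb Ee^{tS_n}$ | Corollary 1.4(i) | any chain satisfying (1.3) | $\arcsin(1/A)$ |

Second, Theorem 1.1 passes between a second-moment condition and a zero-free condition with no loss in the constant. Links between zeros and correlations are classical for lattice systems (Penrose and Lebowitz, 1974; Dobrushin and Shlosman, 1987). Condition (1.3) is the spectral independence of Anari et al. (2020) without conditioning on any coordinates. Alimohammadi et al. (2021) and Chen et al. (2021) deduced spectral independence from zero-free regions.

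The Markov property is essential for our implication in the other direction. The $n=2^k-1$ nonconstant Walsh functions on $\{-1,1\}^k$ are pairwise independent, so they satisfy (1.3) with $A=1$. Yet for $h_j(x)=zx$ their generating function vanishes when $((1+z)/(1-z))^{(n+1)/2}=-n$, and this has a root of size $O(n^{-1}\log n)$.

Third, (1.4) gives each chain its own best variance factor, namely the least $A\ge1$ in (1.3). Taking $A=(1+\lambda)/(1-\lambda)$ recovers inequality (1.5) of Jiang et al. (2018), with their constant $5$ lowered to $5(1+\lambda)/2$. For independent variables, letting $A\downarrow1$ leaves only Bennett's term. The least $A$ can be much smaller than the spectral bound: windows of $m\ge2$ consecutive independent variables form a chain with $\lambda=1$ and $A=m$. We do not claim that the constant $5$ in (1.4) is optimal, or that $1/A$ is the exact zero-free radius of a non-reversible chain.

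Section 2 collects notation and two standard tools. Section 3 contains the proofs.

## 2. Preliminaries.

All functions are measurable, and $\mathrm i$ is the imaginary unit. For a complex random variable, $\operatorname{Var}Y=\mathbb E|Y-\mathbb EY|^2$. Applying (1.3) to real and imaginary parts extends it to complex functions. Setting some functions to zero extends it to partial sums.

### 2.1. *Spectral gaps.*

For a stationary chain with invariant distribution $\pi$, write $\pi(\phi)=\int\phi\,d\pi$. Let $\mathcal L_p$ be the Lebesgue spaces of $\pi$, and let $\mathcal L_2^0$ be the mean-zero subspace of $\mathcal L_2$. The transition operator is $P\phi(x)=\int\phi(y)P(x,dy)$. It is self-adjoint on $\mathcal L_2$ exactly when the chain is reversible.

**DEFINITION 2.1** (Spectral gaps). *The $\mathcal L_2$-spectral gap is $1-\lambda$, where $\lambda$ is the norm of $P$ on $\mathcal L_2^0$. For reversible $P$, the right $\mathcal L_2$-spectral gap is $1-\lambda_+$, where $\lambda_+$ is the supremum of the spectrum of $P$ on $\mathcal L_2^0$.*

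If $\sigma_j^2=\operatorname{Var}f_j(X_j)$, then

$$|\operatorname{Cov}(f_j(X_j),f_l(X_l))|\le\lambda^{|j-l|}(\sigma_j^2+\sigma_l^2)/2.$$

For $\lambda<1$, summation gives (1.3) with $A=(1+\lambda)/(1-\lambda)$.

### 2.2. *The set $K_r$.*

Put $\theta=\arcsin r$. The function $\cos b-\cos\theta\cosh a$ is concave for $|b|\le\theta$, so $K_r$ is convex. It is also symmetric about $0$. The identity

$$|e^{a+\mathrm ib}\cos\theta-1|^2-r^2=2e^a\cos\theta\,(\cos\theta\cosh a-\cos b)$$

therefore gives

$$|e^{tx}\cos\theta-1|\le r\qquad\text{for } ct\in K_r,\ x\in[-c,c]. \tag{2.1}$$

If $a^2+b^2\le\theta^2$, then

$$\log\frac{\cos b}{\cos\theta}=\int_{|b|}^\theta\tan s\,ds\ge\frac{\theta^2-b^2}2\ge\frac{a^2}2\ge\log\cosh a.$$

Thus $K_r$ contains the disc of radius $\theta$. The points $\pm\mathrm i\theta$ lie on its boundary.

### 2.3. *Two standard tools.*

The first is analytic perturbation theory (Kato, 1995, Chapters III and VII). Let bounded operators $T$ depend holomorphically on a parameter in a connected open set, and suppose that a fixed circle avoids all their spectra. Then the spectral projection for the inside of the circle is holomorphic and has constant rank. If the rank is one, the circle encloses a single spectral point, which is a simple eigenvalue and is holomorphic in the parameter. Its derivative under a perturbation $T'$ is $L(T'v)/L(v)$, where $v$ is an eigenvector and $L$ a left eigenfunctional.

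The second is the variational principle of Ekeland (1974). Let $J$ be a bounded continuous real function on a complete metric space with metric $d$. For every point $x_0$ and every $\delta>0$, there is a point $x$ such that $J(x)\ge J(x_0)$ and $J(y)\le J(x)+\delta d(x,y)$ for all $y$.

## 3. Proofs of the main results.

### 3.1. *Replacing a product by a sum.*

Condition (1.3) concerns sums, while $M_n$ is the mean of a product. We construct a sum that has the same conditional mean as the product given the current state. Its variance telescopes, as in the usual martingale computation for additive functionals (see, e.g., Peligrad, 2012).

**LEMMA 3.1.** *Let $X_1,\dots,X_n$ be a Markov chain and let $g_j=g_j(X_j)$ be bounded and complex. Put $G_0=1$ and*

$$G_j=g_1\cdots g_j,\qquad m_j=\mathbb EG_j,\qquad U_j=\mathbb E[G_{j-1}\mid X_j],\qquad Y_j=(g_j-1)U_j.$$

*Then $Y_j$ is a bounded function of $X_j$ with mean $m_j-m_{j-1}$. For every $k\le n$,*

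$$\begin{aligned}\operatorname{Var}\Bigl(\sum_{j\le k}Y_j\Bigr)&=1-|m_k|^2+\sum_{j\le k}\mathbb E\bigl[(|g_j|^2-1)|U_j|^2\bigr]\\&=\sum_{j\le k}\bigl\{\operatorname{Var}(g_jU_j)-\operatorname{Var}U_j\bigr\}.\end{aligned} \tag{3.1}$$

**PROOF OF LEMMA 3.1.** We have $\mathbb EU_j=m_{j-1}$ and $\mathbb E[g_jU_j]=m_j$. This gives the mean of $Y_j$ and the second equality in (3.1).

Let $R_j=1+Y_1+\dots+Y_j$. We claim that $\mathbb E[R_{j-1}\mid X_j]=U_j$, which is clear for $j=1$. If it holds for $j$, then

$$\mathbb E[R_j\mid X_j]=U_j+Y_j=g_jU_j=\mathbb E[G_j\mid X_j].$$

For bounded $\varphi$, the Markov property now gives

$$\mathbb E[(R_j-G_j)\varphi(X_{j+1})]=\mathbb E\bigl[(R_j-G_j)\,\mathbb E[\varphi(X_{j+1})\mid X_j]\bigr]=0.$$

This is the claim for $j+1$. Since $Y_j$ is a function of $X_j$, it follows that

$$\mathbb E|R_j|^2-\mathbb E|R_{j-1}|^2=\mathbb E|Y_j|^2+2\operatorname{Re}\mathbb E[Y_j\overline{U_j}]=\mathbb E|g_jU_j|^2-\mathbb E|U_j|^2.$$

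Sum over $j\le k$ and subtract $|\mathbb ER_k|^2=|m_k|^2$. □

For suitable $g_j$, combining (3.1) with (1.3) will give the inequalities (3.2) below. The next lemma locates $m_n$ from these inequalities alone.

**LEMMA 3.2.** *Let $A>1$, and let $m_0=1,m_1,\dots,m_n$ be complex numbers with*

$$|m_k|^2\ge1+A\sum_{j\le k}|m_j-m_{j-1}|^2,\qquad 1\le k\le n. \tag{3.2}$$

*Then the ratios $w_k=m_k/m_{k-1}$ have positive real part. Their geometric mean $w=\exp(n^{-1}\sum_k\log w_k)$, taken with principal logarithms, satisfies $A|w-1|^2\le|w|^2-1$.*

**PROOF OF LEMMA 3.2.** Let $\eta_k\in(0,1]$ be the right side of (3.2) divided by the left side, and let $\eta_0=1$. Then

$$\eta_k|w_k|^2=\eta_{k-1}+A|w_k-1|^2. \tag{3.3}$$

Hence $2A\operatorname{Re}w_k=(A-\eta_k)|w_k|^2+A+\eta_{k-1}>0$.

The principal logarithm maps the right half-plane onto a horizontal strip on which $\cos b>0$. On that strip the function

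$$F(a+\mathrm ib)=(A-1)e^a+(A+1)e^{-a}-2A\cos b$$

is convex, and $F(\log\zeta)=(A|\zeta-1|^2-|\zeta|^2+1)/|\zeta|$. We must show that $F(\log w)\le0$.

Fix $k$ and put $x=\eta_{k-1}/\eta_k$. By (3.3), $|w_k|^2\ge x+(|w_k|-1)^2$, that is, $|w_k|\ge(1+x)/2$. Using (3.3) again,

$$F(\log w_k)=\frac{1-\eta_{k-1}}{|w_k|}-(1-\eta_k)|w_k|\le\frac{2(1-\eta_kx)}{1+x}-\frac{(1-\eta_k)(1+x)}2.$$

For fixed $x$ the last expression is nondecreasing in $\eta_k$, and $\eta_k\le\min(1,1/x)$. It is therefore at most $2(1-x)/(1+x)$ when $x\le1$, and at most $-(x-1/x)/2$ when $x\ge1$. In both cases it is at most $-\log x$. Jensen's inequality yields

$$nF(\log w)\le\sum_{k=1}^n\log\frac{\eta_k}{\eta_{k-1}}=\log\eta_n\le0.\qquad\square$$

For positive $g_j$, the same identity (3.1) gives an upper bound.

**LEMMA 3.3.** *In Theorem 1.1, (a) implies (d).*

**PROOF OF LEMMA 3.3.** Put $\tau=ct\in(0,2/(5A))$ and $\delta=3\tau/2$. Apply Lemma 3.1 with $g_j=e^{tf_j}/(1-\delta)$. Since $g_j\ge1$, the numbers $m_j$ are positive and nondecreasing. Write

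$$U_j=m_{j-1}(1+p_j),\qquad d_j=e^{tf_j(X_j)}-1,\qquad y_j=d_j(1+p_j).$$

Then $\mathbb Ep_j=0$ and $\mathbb Ee^{tS_j}/\mathbb Ee^{tS_{j-1}}=1+\mathbb Ed_j+\mathbb E[d_jp_j]$. Expanding the exponential in $\mathbb Ed_j$ gives

$$\log\mathbb Ee^{tS_n}\le\frac{n\sigma^2}{c^2}(e^\tau-1-\tau)+\sum_j\mathbb E[d_jp_j]. \tag{3.4}$$

To bound the last sum, note that

$$A\operatorname{Var}Y_j-\operatorname{Var}(g_jU_j)+\operatorname{Var}U_j=\frac{m_{j-1}^2}{(1-\delta)^2}\Delta_j,$$

where

$$\begin{aligned}\Delta_j&=A\operatorname{Var}(y_j+\delta p_j)-\operatorname{Var}(y_j+p_j)+(1-\delta)^2\mathbb Ep_j^2\\&=(A-1)\operatorname{Var}y_j-2(1-A\delta)\mathbb E[y_jp_j]-\bigl(2\delta-(A+1)\delta^2\bigr)\mathbb Ep_j^2.\end{aligned}$$

By (1.3) and (3.1), every partial sum of $m_{j-1}^2\Delta_j$ is nonnegative. The weights $m_{j-1}^{-2}$ are positive and nonincreasing, so summation by parts gives $\sum_j\Delta_j\ge0$. Since $\operatorname{Var}y_j\le\mathbb Ey_j^2$, we obtain

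$$2(1-A\delta)\sum_j\mathbb E[d_jp_j]\le\sum_j\mathbb E\bigl[(A-1)d_j^2(1+p_j)^2-B_jp_j^2\bigr], \tag{3.5}$$

with $B_j=2(1-A\delta)d_j+2\delta-(A+1)\delta^2$.

We bound the integrand pointwise. Let $x=tf_j(X_j)\in[-\tau,\tau]$.

*Case I: $x<0$.* Here $x\le d_j<0$. Thus $x^2/d_j^2\ge1$ and

$$B_j\ge\tau(1+3A\tau/4-9\tau/4)\ge\tau(1-1/A).$$

*Case II: $x>0$.* Here $0<d_j\le x/(1-x/2)$. Thus $x^2/d_j^2\ge1-\tau$ and

$$B_j\ge\tau(3-9A\tau/2)\ge\tau.$$

In both cases $B_j>0$ and

$$\frac1{(A-1)d_j^2}-\frac1{B_j}\ge\frac{1-A\tau}{(A-1)x^2}>0.$$

For $0<a<B$, the maximum over $p$ of $a(1+p)^2-Bp^2$ is $(1/a-1/B)^{-1}$. The integrand in (3.5) is therefore at most $(A-1)x^2/(1-A\tau)$. This also holds for $x=0$, when the integrand is $-B_jp_j^2\le0$. Consequently,

$$\sum_j\mathbb E[d_jp_j]\le\frac{(A-1)n\sigma^2t^2}{(2-3A\tau)(1-A\tau)}\le\frac{(A-1)n\sigma^2t^2}{2-5A\tau}.$$

Substitution in (3.4) proves (1.4). □

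### 3.2. *Constructing zeros and singularities.*

The converse statements rest on the following observation. For real $y$,

$$\Bigl(1-r\,\frac{1-\mathrm iy}{1+\mathrm iy}\Bigr)(1+\mathrm iy)=(1-r)(1+\mathrm i\gamma y),\qquad\gamma=\frac{1+r}{1-r}. \tag{3.6}$$

Thus a perturbation of modulus $r$ can multiply the ratio of imaginary to real part by $\gamma$, however large that ratio already is. Unless the chain damps this growth, a zero results.

**LEMMA 3.4.** *Let the chain be stationary, $0<r<1$ and $N\ge1$. Suppose that $M_{N+1}(h)\ne0$ whenever all $|h_j|\le r$. Then every real $\phi$ with $|\phi|\le1$ and $\pi(\phi)=0$ satisfies*

$$\pi(|P^N\phi|)\le r^{-2}\gamma^{1-N}.$$

**PROOF OF LEMMA 3.4.** Put $v_j=1+\mathrm ir\gamma^jP^j\phi$ and $y_j=r\gamma^{j-1}P^j\phi$, so that $Pv_{j-1}=1+\mathrm iy_j$. Let $u=1+\mathrm iy_N$, and define

$$q_0=\mathrm ir\phi,\qquad q_j=-r\,\frac{1-\mathrm iy_j}{1+\mathrm iy_j}\quad(0<j<N),\qquad q_N=-\frac{\overline u}{|u|\,\pi(|u|)}.$$

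Then $1+q_0=v_0$, and (3.6) gives $(1+q_j)Pv_{j-1}=(1-r)v_j$ for $0<j<N$. Take $h_j=q_{N+1-j}$ and condition backwards from time $N+1$. Since $\pi(u)=1$,

$$M_{N+1}(h)=(1-r)^{N-1}\pi\bigl((1+q_N)u\bigr)=0.$$

We have $|q_j|\le r$ for $j<N$, so the hypothesis forces $|q_N|=1/\pi(|u|)>r$. Hence $\pi(|y_N|)\le\pi(|u|)<1/r$, which proves the lemma. □

For Theorem 1.3 we would like to apply the same idea to a bounded eigenfunction with eigenvalue $\lambda_+$. On a general state space there may be none. The following substitute suffices.

**LEMMA 3.5.** *Let $P$ be reversible and $0<\mu<\lambda_+$. There is $q_*>0$ with the following property. For every $\delta>0$, some bounded real $\phi$ satisfies $\pi(\phi)=0$, $\pi(\phi P\phi)\ge q_*$ and*

$$P\phi=\omega\phi+e$$

*almost everywhere, where $\omega$ and $e$ are real functions with $\mu\le\omega\le1$ and $|e|\le\delta$.*

**PROOF OF LEMMA 3.5.** The set $\{\psi:0\le\psi\le1\}$ is complete in the $\mathcal L_1$ metric. On it define

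$$J(\psi)=\pi\bigl(\phi\,(P\phi-\mu\phi)\bigr),\qquad\phi=\psi-\pi(\psi).$$

This function is bounded and continuous. Since $\mu<\lambda_+$ and bounded functions are dense in $\mathcal L_2^0$, it takes a positive value $q_*$. Ekeland's principle gives $\psi$ with $J(\psi)\ge q_*$ and

$$J(\psi')\le J(\psi)+2\delta\,\pi(|\psi'-\psi|)\quad\text{for all }\psi'.$$

In particular, $\pi(\phi P\phi)\ge q_*$.

Put $d=P\phi-\mu\phi$, which has mean zero. For bounded real $\chi$ we have $J(\psi+s\chi)=J(\psi)+2s\,\pi(\chi d)+O(s^2)$. Thus $\pi(\chi d)\le\delta\,\pi(|\chi|)$ whenever $0\le\psi+\chi\le1$. The choices $\chi=(1-\psi)\mathbb I(d>\delta)$ and $\chi=-\psi\,\mathbb I(d<-\delta)$ show that, almost everywhere, $\psi=1$ where $d>\delta$ and $\psi=0$ where $d<-\delta$.

Where $|d|\le\delta$, take $\omega=\mu$ and $e=d$. Where $d>\delta$, the function $\phi$ attains its upper bound $1-\pi(\psi)$, so $\mu\phi<P\phi\le\phi$. Where $d<-\delta$, similarly $\phi\le P\phi<\mu\phi$. On these two sets take $\omega=P\phi/\phi$ and $e=0$. □

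### 3.3. *Proofs of Theorems 1.1–1.3 and Corollary 1.4.*

**PROOF OF THEOREM 1.1.** Assume (a), and let $|h_j|\le r$. For complex numbers related by $g=(1+z)/(1-r)$, direct expansion gives

$$|g|^2-1-A|g-1|^2=\frac{r^2-|z|^2}{r(1-r)}. \tag{3.7}$$

Apply Lemma 3.1 with $g_j=(1+h_j)/(1-r)$. By (3.7), $(|g_j|^2-1)|U_j|^2\ge A|Y_j|^2$. Hence (3.1) and (1.3) give

$$1-|m_k|^2+A\sum_{j\le k}\mathbb E|Y_j|^2\le\operatorname{Var}\Bigl(\sum_{j\le k}Y_j\Bigr)\le A\sum_{j\le k}\bigl(\mathbb E|Y_j|^2-|m_j-m_{j-1}|^2\bigr).$$

This is (3.2). Take $w$ from Lemma 3.2 and put $z=(1-r)w-1$. Then $|z|\le r$ by (3.7), and

$$M_n(h)=(1-r)^nm_n=(1-r)^nw^n=(1+z)^n.$$

Thus (a) implies (c). Clearly (c) implies (b).

Now assume (b). Let the $f_j$ be bounded, real and centered, and take $h_j=-re^{\mathrm isf_j}$ with $s$ real. With $b=1/(A-1)$,

$$\frac{1+h_j}{1-r}=1-\mathrm ibsf_j+\frac{bs^2}2f_j^2+O(s^3).$$

Multiplying and taking expectations gives

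$$\frac{M_n(h)}{(1-r)^n}=1+\frac{b^2s^2}2\Bigl(A\sum_j\operatorname{Var}f_j(X_j)-\operatorname{Var}S_n\Bigr)+O(s^3).$$

The left side has modulus at least $1$, so letting $s\to0$ proves (a).

Lemma 3.3 shows that (a) implies (d). Conversely, comparing the coefficients of $t^2$ in (1.4) gives (a).

Finally, $e^{tc}-1-tc\le c^2t^2/(2-2ct/3)$, so the exponent in (1.4) is at most $An\sigma^2t^2/(2-5Act)$. For $\sigma>0$, Markov's inequality with $t=2\epsilon/(A(2\sigma^2+5c\epsilon))$ yields (1.5). The case $\sigma=0$ is trivial. □

**PROOF OF THEOREM 1.2.** If $r\le(1-\lambda)/(1+\lambda)$, then (1.3) holds with $A=1/r$ by Section 2.1, and Theorem 1.1 excludes zeros.

Conversely, suppose that there are no zeros. For $\phi$ as in Lemma 3.4, reversibility gives

$$\pi\bigl((P^N\phi)^2\bigr)=\pi(\phi P^{2N}\phi)\le r^{-2}\gamma^{1-2N},\qquad N\ge1.$$

The left side is the $2N$th moment of the spectral measure of $\phi$. That measure is therefore supported in $[-1/\gamma,1/\gamma]$, and $\|P\phi\|_2\le\|\phi\|_2/\gamma$. By scaling and density, $\lambda\le1/\gamma$. This is equivalent to $r\le(1-\lambda)/(1+\lambda)$. □

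**PROOF OF THEOREM 1.3.** The extension follows from Kato's resolvent argument with a suitable contour. Let $|\zeta-1|=\rho\in(0,r_+)$. Then $\zeta$ is outside the spectrum of $P$, and every point $x$ of that spectrum satisfies $|\zeta-x|\ge\rho|x|$. Indeed:

- for $x=1$ this is an equality;
- for $0\le x\le\lambda_+\vee0$ it follows from $x<(1-\rho)/(1+\rho)$;
- for $x<0$ it follows from $\operatorname{Re}\zeta>0$.

The spectral theorem gives $\|P(\zeta-P)^{-1}\|\le1/\rho$. Therefore

$$\zeta-(1+h)P=\bigl(I-hP(\zeta-P)^{-1}\bigr)(\zeta-P)$$

is invertible whenever $\|h\|_\infty<|\zeta-1|<r_+$. By Section 2.3, for $\|h\|_\infty<r_+$ the disc $|\zeta-1|<r_+$ contains exactly one spectral point $\beta(h)$ of $(1+h)P$. It is a simple eigenvalue, is holomorphic in $h$, and satisfies $|\beta(h)-1|\le\|h\|_\infty<1$. In particular, $\log\beta$ is holomorphic.

It remains to exclude a larger ball. If $\lambda_+\le0$, then $r_+=1$. For constant $h$ we have $\log\beta(h)=\log(1+h)$, which is unbounded as $h\to-1$.

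Let $\lambda_+>0$, and suppose that $\beta$ extends holomorphically to a ball of radius $r>r_+$. Choose $\mu\in(0,\lambda_+)$ with $\rho=(1-\mu)/(1+\mu)<r$, and put $b=1-\rho$.

For $k\in\mathcal L_\infty$ of sufficiently small norm, we claim that

$$\beta\bigl(b(1+k)-1\bigr)=b\,\beta(k). \tag{3.8}$$

With $b$ replaced by a number $a$ near $1$, this follows from the uniqueness of the eigenvalue. Both sides are analytic in $a\in[b,1]$, which proves (3.8).

Apply Lemma 3.5 with $\delta$ so small that $\rho+2\delta q_*^{-1/2}<r$. Put $q=\pi(\phi P\phi)$. For $0\le s\le q^{-1/2}$, define

$$v_s=1+\mathrm is\phi,\qquad u_s=Pv_s=1+\mathrm isP\phi,\qquad g_s=v_s/u_s,\qquad h_s=bg_s-1.$$

We check that $h_s$ stays in the larger ball. Let $\tilde g=(1+\mathrm is\phi)/(1+\mathrm is\omega\phi)$. Since $|b-\omega|\le\rho\omega$ for $\omega\in[\mu,1]$,

$$|b\tilde g-1|=\frac{|-\rho+\mathrm is(b-\omega)\phi|}{|1+\mathrm is\omega\phi|}\le\rho.$$

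Also $g_s=\tilde g\,(1-\mathrm ise/u_s)$ and $|u_s|\ge1$. Hence $\|h_s\|_\infty\le\rho+2s\delta<r$.

Because $\phi$ is bounded, $h_s$ and $u_s^{-2}$ are analytic curves in $\mathcal L_\infty$. So

$$D(s)=\frac{d}{dz}\,\beta(h_s+zu_s^{-2})\Big|_{z=0}$$

is analytic on the closed interval $[0,q^{-1/2}]$.

We compute $D(s)$ for small $s$. By (3.8), it is the derivative at $z=0$ of $\beta(g_s-1+zu_s^{-2})$. Now $g_sPv_s=v_s$, so $\beta(g_s-1)=1$. By reversibility, $\varphi\mapsto\pi(u_s\varphi)$ is a left eigenfunctional, since

$$\pi(u_sg_sP\varphi)=\pi(v_sP\varphi)=\pi(u_s\varphi).$$

The derivative formula of Section 2.3 gives

$$D(s)=\frac{\pi(u_s\,u_s^{-2}Pv_s)}{\pi(u_sv_s)}=\frac1{1-qs^2}.$$

By analyticity, $(1-qs^2)D(s)=1$ on the whole interval. This is impossible at $s=q^{-1/2}$. □

**PROOF OF COROLLARY 1.4.** (i) Put $\theta=\arcsin r$ and $h_j=e^{tf_j}\cos\theta-1$. For $ct\in K_r$, (2.1) gives $|h_j|\le r$. Hence $\mathbb Ee^{tS_n}=M_n(h)/\cos^n\theta$ is nonzero by Theorem 1.1.

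In the proof of that theorem, $w_j$ is a positive multiple of $\mathbb Ee^{tS_j}/\mathbb Ee^{tS_{j-1}}$ and has positive real part. Thus

$$\ell(t)=\frac1n\sum_{j=1}^n\log\frac{\mathbb Ee^{tS_j}}{\mathbb Ee^{tS_{j-1}}}=\sum_{k\ge1}\frac{\kappa_k(S_n)}{n\,k!}\,t^k$$

is holomorphic for $c|t|<\theta$. Its imaginary part is the principal argument of $1+z$, where $|z|\le r$, so $|\operatorname{Im}\ell|\le\theta$.

The coefficients of $\ell$ are real. For $\rho<\theta/c$, the number $\kappa_k(S_n)\rho^k/(n\,k!)$ is therefore twice the average of $\operatorname{Im}\ell(\rho e^{\mathrm i\alpha})\sin k\alpha$ over the circle. It is at most $2\theta$ in absolute value. Letting $\rho\uparrow\theta/c$ proves (1.6).

(ii) Take $\theta=\arcsin r$ with $r<r_+$. By (2.1) and Theorem 1.3, the function $\beta(e^{tf}\cos\theta-1)/\cos\theta$ is holomorphic for $c|t|<\theta$. It is an eigenvalue of $e^{tf}P$ and equals $1$ at $t=0$. Let $r\uparrow r_+$.

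(iii) Put $\lambda=(1-r)/(1+r)$, so that $\sqrt{1-r^2}=2\sqrt\lambda/(1+\lambda)$. A non-real boundary point $t_0=a+\mathrm ib$ satisfies $(1+\lambda)\cos b=2\sqrt\lambda\cosh a$, and hence $e^{2|a|}<1/\lambda$. Consider the stationary chain that stays at $\pm1$ with probability $(1+\lambda)/(1+e^{\pm2a})\in(0,1)$. Its second eigenvalue is $\lambda$.

For $f(x)=x$, the matrix $e^{tf}P$ has determinant $\lambda$ and trace

$$T(t)=(1+\lambda)\frac{\cosh(t-a)}{\cosh a}.$$

We have $T(t_0)=2\sqrt\lambda$ and $T'(t_0)\ne0$, so $T^2-4\lambda$ has a simple zero at $t_0$.

Suppose that some open disc about $t_0$ contains no zero of $\mathbb Ee^{tS_n}$ for infinitely many $n$. Its union with the interior of $K_r$ is simply connected. For those $n$, the roots $(\mathbb Ee^{tS_n})^{1/n}$, normalized to equal $1$ at $0$, are holomorphic on this union and bounded by $e^{|t|}$. For real $t$ near $0$ they converge to the Perron eigenvalue of $e^{tf}P$. By Vitali's theorem they converge on the union to a holomorphic function $H$, which satisfies $(2H-T)^2=T^2-4\lambda$. The square of a holomorphic function has no simple zero, which is a contradiction. □
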